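# CRITERIA FOR THE s-LEMMA IN TRANSLATION INVARIANT SPACES OF POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic functions are the solutions of a system of linear differential equations with constant coefficients. We ask for which other such systems the polynomial solutions satisfy Yakubovich's s-Lemma. When each equation involves derivatives of a single order, we show that the s-Lemma holds in all degrees if and only if it holds in degrees at most three, and we identify the cubic forms that obstruct it. For one equation $P(\partial)u=0$ in at least two variables, with $P(0)=0$, it holds if and only if the linear and quadratic parts of $P$ have no common real zero other than the origin. Both results rest on a Farkas type theorem: a left invariant space of polynomials on a simply connected nilpotent Lie group satisfies the s-Lemma whenever its nonnegative members are exactly the nonnegative constants.

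**Key words.** s-Lemma, spherical convexity, translation invariant spaces, Liouville property, nilpotent groups.

## 1. Introduction

A function $f$ is *copositive* with a function $q$ when $f\ge0$ on $\{q\ge0\}$. We say that a vector space $V$ of real functions has the *s-property* if, whenever $f,q\in V$, $q$ is positive somewhere and $f$ is copositive with $q$, there is a number $\xi\ge0$ with $f-\xi q\ge0$ everywhere. The classical example is the following.

**Theorem 1.1** (s-Lemma, [16]). *The polynomials of degree at most two on $\mathbb R^n$ have the s-property.*

See Pólik and Terlaky [14] for its history and applications. Hauser [5, 6] derived it from a statement in which quadratics play no role: a multiplier exists as soon as the closed radial projection of the joint range of $f$ and $q$ is spherically convex. Quadratics enter his proof because they map lines to parabolas, that is, through the differential equation $u'''=0$. This raises a question. *For which other differential equations do the polynomial solutions have the s-property?*

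We call a space of polynomials on $\mathbb R^n$ *invariant* if it contains the constants and is stable under translations, or equivalently under differentiation. It is *graded* if it contains the homogeneous components of its members. The graded invariant spaces are exactly the spaces of polynomial solutions of systems $P_i(\partial)u=0$ in which each $P_i$ is a form of positive degree. For these the answer depends only on the quadratic and cubic solutions.

**Theorem 1.2.** *A graded invariant space $V$ fails to have the s-property if and only if it contains a cubic form $p\ne0$ and a quadratic form $s$ such that*

$$0\le a\le s\quad\text{and}\quad (p-a\ell)^2\le a\,s^2\quad\text{on }\mathbb R^n \tag{1.1}$$

*for some quadratic form $a$ and some linear form $\ell$. In particular, $V$ has the s-property if and only if its members of degree at most three do.*

The simplest obstructions are $p=x^3$ and $p=x^2y$, with $a=s=x^2$. By contrast, the invariant space generated by $x^2y+z^3$ has the s-property. So does the space of polynomials
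$$g(x)+\sum_i b_i(x)h_i(y),\qquad (x,y)\in\mathbb R^k\times\mathbb R^l,$$
where $g$ has degree at most two, the $b_i$ are harmonic of degree at most two, and the $h_i$ are harmonic of any degree. This space contains all quadratics in $x$, and it has unbounded degree when $l\geq 2$.

For a single equation no homogeneity is needed.

**Theorem 1.3.** *Let $n\ge2$, and let $P=P_1+P_2+\cdots$ be a real polynomial or formal power series in $n$ variables, with $P_j$ homogeneous of degree $j$. The polynomial solutions of $P(\partial)u=0$ have the s-property if and only if $P_1$ and $P_2$ have no common zero in $\mathbb R^n\setminus\{0\}$.*

Thus the property holds for the Laplace, heat and damped wave equations, and fails for the wave, Airy and biharmonic equations. Power series cover difference equations as well.

Both proofs use Theorem 3.1, which says that Liouville's theorem implies the s-Lemma: if every nonnegative member of an invariant space is constant, then the space has the s-property. This holds without any grading, and on every simply connected nilpotent Lie group. We do not classify ungraded systems of several equations that have nonconstant nonnegative solutions.

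Geometric conditions for the S-procedure with general functions are given by De Lara and Hiriart-Urruty [4]. Hu, Li and Qi [8] prove a theorem of the alternative in higher degree under sign conditions on the coefficients. The closest published relative of Theorem 3.1 that we know is due to Murdoch [13] and Kuran [9]: if $q$ is a nonconstant harmonic polynomial, $f$ is entire harmonic, and $fq\ge0$ outside a ball, then $f$ is a multiple of $q$. See [10, 12] for harmonic functions with common zero sets and Llorente [11] for extensions in the plane. The Murdoch–Kuran hypothesis excludes two opposite quadrants from the joint range, whereas copositivity excludes one. Moreover, Theorem 3.1 does not presuppose any differential equation.

Throughout, $\partial_v$ is the derivative in direction $v$, and $\ker s$ is the zero set of a positive semidefinite quadratic form $s$. A function is *$Y$-invariant* if it is unchanged by translations in the subspace $Y$. A polynomial on a simply connected nilpotent Lie group is a polynomial in exponential coordinates. On such a group, *invariant* refers to left translations, and the identity is written $1$.

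## 2. Spherical Convexity and a Sturm Type Lemma

Following [5], a subset of the unit circle is *spherically convex* if it contains the shorter arc between any two of its points that are not antipodal. Hauser's sufficient condition becomes necessary when it is imposed on all pairs of functions.

**Lemma 2.1.** *For a space $V$ of functions that contains the constants, the following are equivalent:*

i) *$V$ has the s-property;*

ii) *if $f,q\in V$ and $f\ge0$ on the nonempty set $\{q>0\}$, then $f\ge\xi q$ for some $\xi\ge0$;*

iii) *for all $u,v\in V$, the closure of the radial projection of the nonzero values of $(u,v)$ is spherically convex.*

**Proof.** For i) ⇒ ii), apply i) to $f$ and $q-\varepsilon$, and let $\varepsilon\downarrow0$. Evaluation at a point where $q>0$ shows that the multipliers stay bounded.

Let $K$ be the closure of the set of nonnegative multiples of values of $(u,v)$. Condition iii) says that $K$ is convex. If it is not, there are linearly independent $z_1,z_2\in K$ such that the open sector between them misses $K$. After a linear change of $(u,v)$, these are the standard basis vectors. Then $-v\ge0$ on the nonempty set $\{u>0\}$, but an inequality $-v\ge\xi u$ would extend to $K$ and fail at $z_2$. Hence ii) ⇒ iii).

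Finally, assume iii) and let $f$ be copositive with $q$. Take $(u,v)=(q,f)$ and separate $K$ from the quadrant $\{u>0>v\}$. This gives $\alpha f\ge\beta q$ with $\alpha,\beta\ge0$ not both zero. If $q$ is positive somewhere, then $\alpha>0$. □

Next we compare the signs of solutions of one model equation. Let $N$ be the simply connected group whose Lie algebra is free nilpotent, of some finite step, on generators $X_0,X_1,\dots,X_m$. We regard these as left invariant vector fields. Define automorphisms $\delta_\lambda$, $\lambda>0$, by
$$\delta_\lambda X_0=\lambda^2X_0,\qquad \delta_\lambda X_i=\lambda X_i\quad(i\ge1).$$
A polynomial $u$ is *homogeneous of weight $d$* if $u\circ\delta_\lambda=\lambda^du$. It is *caloric* if $Lu=0$, where
$$L=X_0+\tfrac12\sum_{i=1}^mX_i^2.$$
The fields $X_1,\dots,X_m$ lower weights by one, while $X_0$ and $L$ lower them by two. By Hebisch and Sikora [7], there is a continuous function $|\cdot|\ge0$ on $N$, vanishing only at $1$, with $|\delta_\lambda x|=\lambda|x|$ and $|xy|\le|x|+|y|$.

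Let $W_t$ be the diffusion on $N$ with generator $L$ and $W_0=1$, driven by independent Brownian motions $B^1,\dots,B^m$. Its paths are continuous. The increment $W_s^{-1}W_{s+t}$ is independent of the past and has the law of $\delta_{\sqrt t}W_1$. Itô's formula reads

$$d\,u(xW_t)=\sum_{i=1}^m(X_iu)(xW_t)\,dB^i_t+(Lu)(xW_t)\,dt. \tag{2.1}$$

If the components of $u$ have weight at most $d$, iteration of (2.1) expresses $u(xW_t)$ as a finite combination of iterated integrals, each with at most $d$ Brownian differentials. Hence $u(xW_t)$ has all moments, and it is an $L^2$ limit of polynomials of degree at most $d$ in finitely many Gaussian variables. It follows that $|W_1|$ has all moments, and that $u(xW_t)$ is a martingale when $u$ is caloric.

The Carbery–Wright inequality [2, Theorem 8] states that a nonzero polynomial $F$ of degree at most $d$ in independent standard Gaussian variables satisfies

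$$\mathbb P(|F|<\varepsilon)\le C\,d\,\bigl(\varepsilon/\|F\|_2\bigr)^{1/d}, \tag{2.2}$$

with an absolute constant $C$. This inequality passes to nonzero $L^2$ limits.

**Lemma 2.2.** *Let $h\ne0$ be caloric and homogeneous of weight $d\ge1$. Then $h$ takes both signs, and*
$$\lim_{\varepsilon\downarrow0}\ \sup_{x\in N}\ \mathbb P\bigl(|h(xW_1)|<\varepsilon\bigr)=0.$$

**Proof.** Let $\mathcal I$ be the space of polynomials $u$ such that, almost surely, $u(W_t)=0$ for all $t\in[0,1]$. By (2.1), uniqueness of the semimartingale decomposition and continuity of paths, $\mathcal I$ is stable under $X_1,\dots,X_m$ and $L$. It is therefore stable under $X_0$ and under the whole Lie algebra. Its members vanish at $1$, so Taylor's formula gives $\mathcal I=\{0\}$.

If $u$ is caloric and $u(W_1)=0$ almost surely, then $u\in\mathcal I$ by the martingale property. Thus $u\mapsto\|u(W_1)\|_2$ is a norm on the finite-dimensional space of caloric polynomials with weights at most $d$. Since $\mathbb E\,h(W_1)=h(1)=0$, the polynomial $h$ takes both signs.

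Every translate $y\mapsto h(xy)$ lies in this space, and its component of weight $d$ is $h$. By equivalence of norms, $\inf_x\|h(xW_1)\|_2>0$. Now apply (2.2). □

The Euclidean analogue of the next lemma is the domain monotonicity and simplicity of the first Dirichlet eigenvalue on the sphere. We replace the eigenvalue by the decay rate of an exit time, a correspondence that is classical for Brownian motion in cones [3]. The argument needs neither symmetry of the operator nor regularity of the domain.

**Lemma 2.3.** *Let $r$ and $h$ be nonzero homogeneous caloric polynomials of weights $k$ and $d$, where $1\le k\le d$. If $h\ge0$ on a connected component $\Omega$ of $\{r>0\}$, then $h=\xi r$ for some $\xi>0$.*

**Proof.** Fix $x\in\Omega$. Let $\tau$ be the exit time of $xW_t$ from $\Omega$, and put $\rho(t)=\mathbb P(\tau>t)$. The constants $K_i$ below do not depend on $x$. Since $r=0$ and $h\ge0$ on $\partial\Omega$, optional stopping gives

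$$\mathbb E[r(xW_t);\tau>t]=r(x),\qquad \mathbb E[h(xW_t);\tau>t]\le h(x). \tag{2.3}$$

We first bound $\rho$ from above. Choose $\varepsilon>0$ so that the supremum in Lemma 2.2 is at most $2^{-d/2-1}$. Split the event $\{\tau>2t\}$ according to whether $h(xW_{2t})<\varepsilon t^{d/2}$. Conditioning at time $t$ and scaling bound the first part, while (2.3) and Markov's inequality bound the second:
$$\rho(2t)\le2^{-d/2-1}\rho(t)+\varepsilon^{-1}t^{-d/2}h(x).$$
So $a_j=2^{jd/2}\rho(2^j)$ satisfies $a_{j+1}\le a_j/2+2^{d/2}\varepsilon^{-1}h(x)$, and $\limsup a_j\le K_1h(x)$. Put $\alpha_j=2^{jk/2}\rho(2^j)$ and $\alpha=\limsup\alpha_j$. Then

$$\alpha=0\ \text{ if }k<d,\qquad \alpha\le K_1h(x)\ \text{ if }k=d. \tag{2.4}$$

We next bound $\alpha$ from below. Let $b_j$ be the $L^{2k}$ norm of $|xW_{2^j}|\mathbf 1_{\{\tau>2^j\}}$. Subadditivity of $|\cdot|$ and independence of increments give
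$$b_{j+1}\le b_j+K_2\,2^{j/2}\rho(2^j)^{1/(2k)}.$$
For $\beta_j=2^{-j/4}b_j$ this becomes
$$\beta_{j+1}\le2^{-1/4}\bigl(\beta_j+K_2\alpha_j^{1/(2k)}\bigr),$$
so $\limsup\beta_j\le K_3\alpha^{1/(2k)}$. By homogeneity, $r(y)\le K_4|y|^k$. Hence (2.3) and the Cauchy–Schwarz inequality yield
$$r(x)\le K_4\,b_j^k\,\rho(2^j)^{1/2}=K_4\,\beta_j^k\,\alpha_j^{1/2}.$$
In the limit, $0<r(x)\le K_5\alpha$.

Comparison with (2.4) shows that $k=d$ and that $\xi:=\inf_\Omega h/r$ is positive. If $h-\xi r$ were not the zero polynomial, the same argument would apply to it and give $\inf_\Omega(h-\xi r)/r>0$. This contradicts the definition of $\xi$. □

## 3. A Farkas Type Theorem on Nilpotent Groups

We now transfer Lemma 2.3 to every invariant space that has the Liouville property. The device of lifting to a free nilpotent group, with the drift given weight two, goes back to Rothschild and Stein [15].

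**Theorem 3.1.** *Let $V$ be an invariant space of polynomials on a simply connected nilpotent Lie group $G$, and suppose that every nonnegative member of $V$ is constant. For $f,q\in V$ with $q$ nonconstant, the following are equivalent:*

i) *$f\ge0$ on $\{q>0\}$;*

ii) *$f=\xi q+c$ for some constants $\xi,c\ge0$.*

*In particular, $V$ has the s-property.*

**Proof.** Only i) ⇒ ii) needs proof. The group law is polynomial, so the constants and the translates of $f$ and $q$ span a finite-dimensional space. We may replace $V$ by this space. Nonconstant members of $V$ are unbounded above and below. In particular, the case of constant $f$ is immediate, and we assume that $f$ is nonconstant.

*Step 1: a mean value property.* Let $V'=\{u\in V:u(1)=0\}$. The evaluations at points of $G$ lie in no half-space of the dual of $V'$, since no nonzero member of $V'$ is bounded below. Their convex hull is therefore the whole dual space.

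Take a finitely supported probability measure $\mu_0$ on $G$ such that the logarithms of its atoms affinely span the Lie algebra $\mathfrak g$. By the preceding paragraph, there is a finitely supported probability measure $\mu_1$ with $\int u\,d\mu_1=-\int u\,d\mu_0$ for all $u\in V'$. Let $Z$ be a random element of $\mathfrak g$ such that $\exp Z$ has law $(\mu_0+\mu_1)/2$. Then $\mathbb E\,u(\exp Z)=u(1)$ for $u\in V$, and invariance gives

$$\mathbb E\,u(x\exp Z)=u(x)\qquad(u\in V,\ x\in G). \tag{3.1}$$

The covariance of $Z$ is nondegenerate. We can thus write $Z=e_0+\sum_{i=1}^m\zeta_ie_i$, where $e_1,\dots,e_m$ is a basis of $\mathfrak g$ and the $\zeta_i$ are centred and uncorrelated with unit variance.

*Step 2: lifting.* Take $N$ of the same step as $G$, and let $\pi:N\to G$ be the surjective homomorphism with $X_i\mapsto e_i$. We identify $u\in V$ with the polynomial $u\circ\pi$. By (3.1) and Taylor's formula,
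$$\sum_{j\ge1}\frac1{j!}\,\mathbb E\Bigl(X_0+\sum_i\zeta_iX_i\Bigr)^j u=0.$$
The operator on the left is $L$ plus terms that lower weights by at least three. Hence the component $\hat u$ of highest weight of any nonzero $u\in V$ is caloric.

*Step 3: the multiplier.* Applying i) at $\delta_\lambda x$ and letting $\lambda\to\infty$, we find that $\hat f\ge0$ on $\{\hat q>0\}$. Equivalently, $-\hat q\ge0$ on $\{-\hat f>0\}$. Both sets are nonempty by Lemma 2.2. Depending on which weight is smaller, Lemma 2.3 applies to $(\hat q,\hat f)$ or to $(-\hat f,-\hat q)$. In either case $\hat f=\xi\hat q$ with $\xi>0$.

Suppose that $r=\xi q-f$ is nonconstant. Then $\hat r$ has positive weight, smaller than that of $\hat q$. Let $\Omega$ be a component of $\{\hat r>0\}$. By Lemma 2.3, neither $\hat q$ nor $-\hat q$ is nonnegative on $\Omega$. So there is a path $\gamma$ in $\Omega$ at whose ends $\hat q$ has opposite signs.

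For large $\lambda$ we have $r\ge1$ along $\delta_\lambda\gamma$, and $q$ has opposite signs at the ends of this path. At some point of it, $0<\xi q<1$. There $f=\xi q-r<0$, contrary to i).

Thus $f=\xi q+c$ for a constant $c$. Since $q$ takes all real values, i) forces $c\ge0$. □

Applied to affine functions on an orbit, Theorem 3.1 takes a geometric form. *If an orbit of a connected unipotent group of affine maps of $\mathbb R^k$ lies in no half-space, then it meets every intersection of two open half-spaces with nonparallel boundaries.*

The following examples mark the limits of the theorem.

- Spherical convexity cannot be improved to convexity. The range of the harmonic pair $(x,x^2-y^2)$ omits the inside of a parabola.
- There is no version with two constraints, as $f=xy$, $q_1=x$, $q_2=y$ show.
- Invariance is needed, as the span of $1,x,x^3$ shows.
- Polynomials cannot be replaced by exponential polynomials. The harmonic functions $e^x\sin y$ and $e^{-x}\sin y$ have the same sign everywhere.

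## 4. Proofs of the Two Criteria

We return to $\mathbb R^n$. Call a nonzero cubic form $p\in V$ an *obstruction* if it satisfies (1.1) for some $s\in V$, $a$ and $\ell$ as in Theorem 1.2. That theorem now reads as follows.

**Theorem 4.1.** *A graded invariant space $V$ has the s-property if and only if it contains no obstruction.*

**Proof of necessity.** Let $p$ be an obstruction and put $c=p-a\ell$. Then $a\ne0$. The polynomials $a$ and $c$ are bounded on each coset of $\ker s$, so they are $(\ker s)$-invariant.

If $\ell$ vanishes on $\ker s$, then $p$ is bounded on $\{s\le1\}$. For large $M$, the function $p+M$ is copositive with $1-s$. But $p+M-\xi(1-s)$ has degree three and cannot be nonnegative.

Otherwise choose $v\in\ker s$ with $\ell(v)=1$, and choose $w$ with $a(w)=1$. The linear form $\frac12\partial_w^2p\in V$ agrees with $\ell$ on $\ker s$. Every linear form that vanishes on $\ker s$ is a derivative of $s$. Hence $\ell\in V$. Put
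$$q=\ell-\tfrac12s,\qquad f=p+\tfrac12s.$$
Then $q(v)=1$, and
$$f-aq=c+\tfrac12(1+a)s\ge c+\sqrt a\,s\ge0.$$
So $f$ is copositive with $q$. However, $f-\xi q$ is affine on each line with direction $v$, with slope $a-\xi\not\equiv0$. It is therefore never nonnegative.

**Proof of sufficiency.** Assume that $V$ contains no obstruction. We use the following observation twice.

(D) *If an operator $\sum c_{ij}\partial_i\partial_j$ annihilates the quadratic forms in a graded invariant space, then it annihilates the whole space.*

Indeed, its value on a form of degree $d\ge2$ in the space is a form of degree $d-2$ whose derivatives of order $d-2$ all vanish.

*Step 1: the quadratic core.* Choose a positive semidefinite quadratic form $s\in V$ of maximal rank, possibly zero, and put $Y=\ker s$. Every positive semidefinite quadratic form in $V$ vanishes on $Y$. Our assumption implies:

(O) *$V$ contains no nonzero cubic form $a\ell+c$ in which $\ell$ is a linear form, $a\ge0$ and $c$ are $Y$-invariant forms of degrees two and three, and $c$ vanishes on $\ker a$.*

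To see this, take coordinates $(x',x'')$ on $\mathbb R^n/Y$ in which $a=|x'|^2$. Every monomial of $c$ contains a coordinate from $x'$, so (1.1) holds with a large multiple of $s$.

Taking $a=s$ and $\ell=0$ in (O) shows that $V$ contains no nonzero $Y$-invariant cubic form. By grading and differentiation, all $Y$-invariant members of $V$ have degree at most two.

*Step 2: harmonic layers.* In the manner of facial reduction [1], we construct subspaces
$$0=Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_\nu=Y.$$
Write $V_j$ for the space of $Y_j$-invariant members of $V$. It is graded and invariant.

Suppose that $Y_{j-1}\subsetneq Y$ has been constructed. No quadratic form in $V_{j-1}$ is positive definite on $\mathbb R^n/Y_{j-1}$. By separation, these forms are all orthogonal to some nonzero positive semidefinite matrix on that quotient. In other words, they are annihilated by an operator
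$$\Delta_j=\sum_{v\in\mathcal B_j}\partial_v^2,$$
where $\mathcal B_j$ is nonempty and linearly independent modulo $Y_{j-1}$. Since $\Delta_js=0$, we have $\mathcal B_j\subset Y$. Put $Y_j=Y_{j-1}+\operatorname{span}\mathcal B_j$, and call the cosets of $\operatorname{span}\mathcal B_j$ the *$j$-leaves*.

By (D), $\Delta_j$ annihilates $V_{j-1}$. The members of $V_{j-1}$ are thus harmonic on each $j$-leaf, in the coordinates given by $\mathcal B_j$. Applying Liouville's theorem for $j=1,\dots,\nu$, we find that every nonnegative member of $V$ lies in $V_\nu$.

The space $V_\nu$ has the s-property by Step 1 and Theorem 1.1. It remains to show that the s-property passes from $V_j$ to $V_{j-1}$.

*Step 3: a rational multiplier.* Assume that $V_j$ has the s-property. Let $f,q\in V_{j-1}$, with $q$ positive somewhere and $f$ copositive with $q$.

If $q\in V_j$, then $f$ is nonnegative, and hence constant, on each $j$-leaf in the nonempty open set $\{q>0\}$. Being a polynomial, $f$ then lies in $V_j$, and we are done.

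Otherwise choose $v\in\mathcal B_j$ with $\partial_vq\ne0$, and put $\xi=\partial_vf/\partial_vq$. Apply Theorem 3.1 to the harmonic polynomials on each $j$-leaf on which $q$ is nonconstant. It shows that

$$\xi\ \text{ and }\ f-\xi q\ \text{ are nonnegative $Y_j$-invariant rational functions.} \tag{4.1}$$

If $\xi$ is constant, we are done. We assume that it is not, and derive a contradiction from (4.1).

If $q$ has degree greater than one along $Y_j$, apply the same derivatives along $Y_j$ to $f$ and $q$ until this degree is exactly one. The new pair satisfies $f-\xi q=0$, so (4.1) persists with the same $\xi$. We may therefore assume that $q$ has degree exactly one along $Y_j$. The space
$$E=\{u\in V_j:\ \xi u\in V_j\}$$
then contains $\partial_vq$ for every $v\in Y_j$, and so is nonzero.

No $u\in E$ takes both signs. If one did, Lemma 2.1 ii), applied in $V_j$ to $(\xi u,u)$ and to $(-\xi u,-u)$, would give constants with $\xi_1u\le\xi u\le\xi_2u$. This forces $\xi_1=\xi_2=\xi$.

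Any space of functions of dimension at least two contains a function that takes both signs. Consequently $E=\mathbb RB$ for some nonzero $B\ge0$. Put $A=\xi B\ge0$. By Steps 1 and 2, $A$ and $B$ are $Y$-invariant and have degree at most two. They are linearly independent because $\xi$ is nonconstant. By (4.1), the polynomial
$$g=Bf-Aq$$
is nonnegative and $Y_j$-invariant.

*Step 4: $g$ is $Y$-invariant.* The derivatives of $f$ and $q$ along $Y_j$ are multiples of $A$ and $B$, which are $Y$-invariant. Hence $\partial_vf,\partial_vq\in V_j$ for every $v\in Y$.

Suppose that $g$ is $Y_i$-invariant, where $j\le i\le\nu$. For $v\in Y_i$ we have $0=\partial_vg=B\,\partial_vf-A\,\partial_vq$, so $\partial_vq\in E$. There is therefore a nonzero linear form $\ell$ on $Y_i$ with

$$\partial_vf=\ell(v)A,\qquad \partial_vq=\ell(v)B\qquad(v\in Y_i). \tag{4.2}$$

Assume that $i<\nu$. We show that $g$ is $Y_{i+1}$-invariant. Choose $v_0\in Y_i$ with $\ell(v_0)=1$, and let $U$ consist of the members of $V$ that are invariant under $\ker\ell\subset Y_i$. This is a graded invariant space containing $f$ and $q$.

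A quadratic form $u\in U$ with $\partial_{v_0}u=0$ lies in $V_i$, and so $\Delta_{i+1}u=0$. Thus, on the quadratic forms in $U$, the number $\Delta_{i+1}u$ depends linearly on the linear form $\partial_{v_0}u$. This means that, for some fixed $w\in\mathbb R^n$,
$$\Delta_{i+1}u=\partial_w\partial_{v_0}u.$$
By (D), this identity holds on all of $U$. Together with (4.2) it gives

$$\Delta_{i+1}g=B\,\partial_wA-A\,\partial_wB=B^2\,\partial_w\xi. \tag{4.3}$$

The middle expression is constant on each $(i+1)$-leaf. A nonnegative function on a Euclidean space cannot have a negative constant Laplacian, since its spherical means would tend to $-\infty$. Hence $\partial_w\xi\ge0$ wherever $B\ne0$.

Now a nonnegative rational function of one variable with nonnegative derivative is constant. Indeed, it has no real pole, because it would decrease to the right of one, and its limits at $\pm\infty$ coincide in $[0,\infty]$. It follows that $\partial_w\xi=0$. By (4.3), $g$ is harmonic on every $(i+1)$-leaf. Being nonnegative, it is $Y_{i+1}$-invariant.

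By induction, $g$ is $Y$-invariant and (4.2) holds on $Y$.

*Step 5: the obstruction.* Extend $\ell$ linearly to $\mathbb R^n$. By (4.2),
$$f=A\ell+f_0,\qquad q=B\ell+q_0,$$
where $f_0$ and $q_0$ are $Y$-invariant polynomials. Their components of degree at least four are also components of $f$ and $q$. These components lie in $V_\nu$ and so vanish.

Let $a,b\ge0$ be the quadratic parts of $A,B$, and let $c,c'$ be the cubic parts of $f_0,q_0$. Then
$$a\ell+c\in V,\qquad b\ell+c'\in V,\qquad g=Bf_0-Aq_0\ge0.$$
Differentiation along $Y$ shows that $a\ell+c\ne0$ if $a\ne0$, and that $b\ell+c'\ne0$ if $b\ne0$.

Suppose first that $a$ and $b$ are linearly independent. They are then coprime, since a semidefinite quadratic form with a real linear factor is a multiple of its square. The part of degree five of the nonnegative polynomial $g$ vanishes, so $bc=ac'$. Hence $a$ divides $c$, and $a\ell+c$ violates (O).

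Suppose next that $a$ and $b$ are linearly dependent. They are not both zero, because $A$ and $B$ are independent. Each nonzero one has kernel $K=\ker(a+b)$. The nonnegative quadratics $A$ and $B$ are $K$-invariant. For $z\in K$, the nonnegative polynomial $t\mapsto g(x+tz)$ therefore has degree at most three, and its cubic coefficient
$$B(x)c(z)-A(x)c'(z)$$
vanishes for all $x$. By independence, $c(z)=c'(z)=0$. So one of $a\ell+c$ and $b\ell+c'$ violates (O).

Both cases are impossible. Thus $\xi$ is constant, which completes the induction. □

We turn to Theorem 1.3, in the following notation.

**Theorem 4.2.** *Let $n\ge2$ and let $P=P_1+P_2+\cdots$ be as in Theorem 1.3. The space $V_P$ of polynomial solutions of $P(\partial)u=0$ has the s-property if and only if $P_1(\eta)=P_2(\eta)=0$ implies $\eta=0$ for $\eta\in\mathbb R^n$.*

**Proof.** Assume first that there is no nonzero common zero. After changing the sign of $P$ if necessary, $P_2$ is positive definite on $\{P_1=0\}$. Then $P_2+MP_1^2$ is positive definite for large $M$. Write
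$$P_1(\partial)=\partial_{e_0},\qquad (P_2+MP_1^2)(\partial)=\tfrac12\sum_{i=1}^n\partial_{e_i}^2,$$
where $e_1,\dots,e_n$ is a basis. These are the terms of orders one and two of the operator $(1+MP_1(\partial))P(\partial)$, which annihilates $V_P$.

Pull a nonconstant $u\in V_P$ back to $N=\mathbb R^{n+1}$ by the map $X_i\mapsto e_i$. As in Step 2 of Theorem 3.1, its component of highest weight is caloric. That component takes both signs by Lemma 2.2, and hence so does $u$. Theorem 3.1 now gives the s-property.

Conversely, let $P_1(\eta)=P_2(\eta)=0$ with $\eta\ne0$. Put $y=\langle\eta,x\rangle$, let $t$ be a linear form independent of $y$, and write $D=d/dy$. For polynomials $p$ and $w$ in $y$,
$$P(\partial)(p+tw)=\alpha(D)p+\beta(D)w+t\,\alpha(D)w,$$
where $\beta$ is a power series and $\alpha(\lambda)=P(\lambda\eta)$ is divisible by $\lambda^3$. In particular, $V_P$ contains all quadratics in $y$.

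If $\lambda^4$ divides $\alpha$, then $f=1+y^3$ and $q=1-y^2$ belong to $V_P$ and violate the s-property.

Otherwise put $w=1+y^2$ and solve $\alpha(D)p=-\beta(D)w$, so that $q=p+tw\in V_P$. We choose a second solution $\tilde p+t\tilde w$ as follows.

- If $\beta(0)\ne0$, then $\deg p=5$, and $p/w$ is a cubic polynomial plus a bounded function. Let $\sigma=\pm1$ be the sign of the leading coefficient, and put $\tilde p(y)=p(y+\sigma)$ and $\tilde w(y)=w(y+\sigma)$.
- If $\beta(0)=0$, then $\deg p\le4$ and $t\in V_P$. Put $\tilde p=p$ and $\tilde w=w+1$.

In both cases $\tilde w$ is a positive quadratic that is not proportional to $w$, and $\tilde p/\tilde w-p/w\ge-M$ for some constant $M$. The solution
$$f=\tilde p+(t+M)\tilde w$$
satisfies $f/\tilde w\ge q/w$. It is therefore copositive with $q$, which is positive somewhere. But $f-\xi q$ is affine in $t$ with slope $\tilde w-\xi w\not\equiv0$, so it is not nonnegative for any $\xi$. □

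## REFERENCES

[1] J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83 (1981), 495–530.

[2] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001), 233–248.

[3] R. D. DeBlassie. Exit times from cones in $\mathbb R^n$ of Brownian motion. *Probab. Theory Related Fields* 74 (1987), 1–29.

[4] M. De Lara and J.-B. Hiriart-Urruty. A fresh geometrical look at the general S-procedure. arXiv:2102.05886.

[5] R. Hauser. A new approach to Yakubovich's s-Lemma. Preprint.

[6] R. Hauser. The S-procedure via dual cone calculus. arXiv:1305.2444.

[7] W. Hebisch and A. Sikora. A smooth subadditive homogeneous norm on a homogeneous group. *Studia Math.* 96 (1990), 231–236.

[8] S. Hu, G. Li and L. Qi. A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure. *J. Optim. Theory Appl.* 168 (2016), 446–474.

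[9] Ü. Kuran. Generalizations of a theorem on harmonic functions. *J. London Math. Soc.* 41 (1966), 145–152.

[10] F. Lin and Z. Lin. Boundary Harnack principle on nodal domains. arXiv:2106.08524.

[11] J. G. Llorente. On the range of harmonic maps in the plane. *Ann. Acad. Sci. Fenn. Math.* 45 (2020), 915–930.

[12] A. Logunov and E. Malinnikova. On ratios of harmonic functions. arXiv:1402.2888.

[13] B. H. Murdoch. A theorem on harmonic functions. *J. London Math. Soc.* 39 (1964), 581–588.

[14] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review* 49 (2007), 371–418.

[15] L. P. Rothschild and E. M. Stein. Hypoelliptic differential operators and nilpotent groups. *Acta Math.* 137 (1976), 247–320.

[16] V. A. Yakubovich. S-procedure in nonlinear control theory. *Vestnik Leningrad Univ.* 1 (1971), 62–77.
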